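# Selecting Dependent Features for Sparse Polynomial Regression Using Slow Runs, with Matching Statistical-Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse polynomials give readable models of a program's execution time, but searching all terms of degree $d$ in $p$ features takes time of order $p^d$. We show that, for dependent features, the possible savings are governed by their tails. We assume bounded mean-zero noise, coefficients bounded away from zero, $4d$ bounded moments, and an overlap condition: with some fixed probability, the features in each term behave like independent draws from a reference law with an unbounded, regularly decaying tail. The dependence is otherwise arbitrary. Our algorithm covers unusually large responses by unusually large features and recovers the relevant features exactly. Its running time has exponent $\max(r,1)$ in $p$ once the sample size exceeds, roughly, the reciprocal of a tail probability of a product of $r+1$ reference draws. For symmetric reference laws, a statistical-query lower bound involves the same tail probability. For Gaussian tails and $(\log p)^a$ terms with bounded coefficients, where $a>1$ and $2a$ is not an integer, the statistical-query complexity at tolerance $p^{-o(1)}$ is $p^{\min(d,\lfloor 2a\rfloor)\pm o(1)}$. This lower bound holds even with independent, exponentially small noise.

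## 1 Introduction

Schedulers and resource managers need to know how long a program will run. Huang et al. [10] proposed to record hundreds of program features, such as loop and branch counts, and to model execution time as a polynomial in a few of them. They called the approach SPORE (Sparse POlynomial REgression).

The main obstacle is computational, since $p$ features generate on the order of $p^d$ terms. SPORE-LASSO avoids this expansion by screening the features with a linear LASSO. Its guarantee assumes that every relevant feature already has a sizable coefficient in a linear approximation, and it needs two incoherence conditions. This leaves open the question behind the method: *when can a sparse polynomial in dependent features be found without the full expansion, and at what price?*

In this paper we give an answer based on a habit of performance engineers, which is to examine the slow runs. An exceptionally slow run must have a large relevant feature. Conversely, a relevant feature with an unbounded tail sometimes causes a slow run when nothing else is unusual. A short list of features that explains all slow runs therefore cannot miss much.

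Let $K$ bound the total coefficient size plus the noise, in units of the smallest coefficient. Let $Q_m(u)$ be the probability that a product of $m$ independent reference draws exceeds $u$ in absolute value. We prove three main results.

- **An algorithm.** Under the conditions of Section 3.2, and for a fixed number of relevant features, about $\log p/Q_{r+1}(CK)$ samples suffice for exact selection with exponent $\max(r,1)$ in $p$. No main effects or incoherence are needed.
- **A matching barrier.** For every symmetric reference law, statistical-query algorithms with tolerance $1/n$, where $n\le 1/(2Q_{r+1}(K/3))$, need $\Omega(p^{r+1}/n^2)$ queries.
- **The price of dependence.** For Gaussian tails and $s$ terms with bounded coefficients, the threshold between exponents $r+1$ and $r\ge1$ lies at $n=\exp(s^{2/(r+1)+o(1)})$. The lower bound is again for statistical queries. It uses standard normal marginals and almost no noise.

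**Related Work.** Andoni et al. [2] learn $s$-term polynomials under product distributions in time $F(d)\,\mathrm{poly}(p,s)$. Our third result shows that no statistical-query algorithm extends this guarantee to our class of dependent features. Andoni et al. [1] allow highly correlated Gaussian features, but learn a single monomial. Interaction screening as in [8] relies on heredity. Juntas can be learned under product distributions [12] and Markov random fields [4] whose parameters are randomly perturbed, whereas our distributions are worst-case within their class. Fast matrix multiplication lowers the exponent for sparse parities by a constant factor [15]. To our knowledge, no exponent independent of $d$ was known under conditions like ours, and neither was the tradeoff.

The closest algorithmic idea is due to Chen and Meka [5]. They keep samples whose response is large while the directions already found are moderate, and then apply PCA. Their analysis is for isotropic Gaussian features. We use the same kind of sample, but replace the spectral step by a covering argument, which tolerates unknown dependence. That argument combines Haussler's use of set cover for learning short rules [9] with multiplicative reweighting [7]. Our lower bounds use the Parseval method of Blum et al. [3] and Lueker's theorem on random subset sums [14].

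## 2 Overview of Our Approach

The method has three steps.

First, the *covering* step builds a short list of features such that, on every slow run, a noticeable fraction of the list is large. This takes time linear in $p$.

Second, the *fitting* step regresses the response on the terms that contain at most $r$ features outside the list. Up to a factor that depends on the list, there are $p^r$ such terms.

Finally, the *pruning* step removes each feature whose deletion barely changes the loss.

To see why the second step has all the terms it needs, suppose that a true term has $r+1$ features outside the list. Their product is occasionally large enough to make a run slow while most of the list stays moderate. If the sample contains such a run, the list is not a cover. Products of more features reach a given size more often, which is why time can be traded for samples.

## 3 Sparse Polynomial Model with Dependent Features

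We observe $n$ independent copies $(\mathbf x_i,y_i)$ of $(X,Y)$, where $X\in\mathbb R^p$ has an unknown law $\mu$ and

$$Y=f(X)+\epsilon,\qquad f(x)=\sum_\alpha c_\alpha x^\alpha .$$

The polynomial $f$ is nonconstant and has degree at most $d$, where $d\ge2$ is fixed. The *support* of a term is the set of features occurring in it. The union $S$ of these supports has size at most $k$, and our goal is to find $S$. Prediction is then a regression problem in $k$ features. We write $\|f\|_1=\sum_\alpha|c_\alpha|$. Time means arithmetic operations.

### 3.1 Screening and Alternatives

Regression on the full expansion needs few samples, but its exponent in $p$ is $d$. Linear screening is fast, but it sees nothing when $f=x_1x_2x_3$ and the features are independent and centered. Correlating features with $Y^2$, as in [2], repairs this example under independent noise. Section 4 shows that heteroscedastic noise or dependence can almost erase every such low-order signal. What remains is carried by rare events.

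### 3.2 SPORE-Cover: A Three-Step Method

Let $\bar x$ be $x$ with each coordinate clipped to $[-L,L]$. Let $\bar y$ be $y$ clipped to $[-H,H]$, where $H=KL^d$. Define

$$\hat{\mathcal L}(g)=\frac1n\sum_i\big(\bar y_i-g(\bar{\mathbf x}_i)\big)^2 .$$

For a set $\mathcal D$ of monomials, $\mathrm{Fit}(\mathcal D)$ runs $\lceil160H^2/\gamma\rceil$ Frank–Wolfe steps [11] on $\hat{\mathcal L}$. It starts at $0$ and works over the polynomials with terms in $\mathcal D$ and $\|g\|_1\le K$.

---
**Algorithm 1** SPORE-Cover

**Input:** data, bounds $d,k,K$, an integer $0\le r<d$, parameters $t,L,\gamma$
**Output:** feature set $\hat S$

1. Call run $i$ *slow* if $|y_i|>T:=Kt^d$. Set $w_i=1$ for slow runs and $w_i=0$ otherwise.
2. Repeat $M=\lceil4k\log n\rceil$ times: choose $j$ maximizing $\sum_iw_i\mathbf 1\{|x_{ij}|>t\}$, then halve $w_i$ for every $i$ with $|x_{ij}|>t$.
3. Let $A$ be the set of chosen features. Let $\mathcal D$ contain the monomials of degree at most $d$ with at most $r$ distinct features outside $A$.
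4. Compute $\hat g=\mathrm{Fit}(\mathcal D)$.
5. For each feature $j$ in $\hat g$, compute $\hat g_j$ by applying Fit to the monomials of $\mathcal D$ that omit $j$.
6. Return the set of those $j$ with $\hat{\mathcal L}(\hat g_j)-\hat{\mathcal L}(\hat g)>0.4\gamma$.

---

Let $\nu$ be a *reference law* on $\mathbb R$. For independent $Z_1,Z_2,\ldots\sim\nu$, put

$$Q_m(u)=P(|Z_1\cdots Z_m|>u),\qquad q=Q_1 .$$

We use the following conditions:

1. $E[\epsilon\mid X]=0$, $|\epsilon|\le\sigma$, every nonzero coefficient has $|c_\alpha|\ge1$, and $\|f\|_1+\sigma\le K$;
2. $E|X_j|^{4d}\le B$ for all $j$;
3. for some $\kappa>0$ and the support $W$ of each term of $f$, there is a probability law $\mu_W$ on the remaining coordinates such that $\mu\ge\kappa\,\nu^W\otimes\mu_W$ as measures;
4. for some $\Lambda\ge4$, $0<q(\Lambda u)\le q(u)/2$ for all $u\ge1$;
5. $t\ge D:=\Lambda^{2d+1}$, and $P(|X_j|>t)\le\kappa/(8k)$ for all $j$.

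The remaining parameters are

$$\rho=\frac{q(D)}2,\qquad \Gamma=3^{d^2}D^d,\qquad \gamma=\frac{\kappa\rho^d}{4\Gamma^2},\qquad L=\max\Big\{D,\Big(\frac{100dBK^2}{\gamma}\Big)^{1/(2d)}\Big\}.$$

**Theorem 3.1.** *Under the conditions above, there is $C=C(d,B,\kappa,\nu)$ with the following property. If $0<\delta<1/2$, $n\ge3$ and*

$$\frac n{\log n}\ \ge\ \frac{Ck\log(p/\delta)}{Q_{r+1}(CKt^d)},\tag{1}$$

*then SPORE-Cover returns $\hat S=S$ with probability at least $1-\delta$, in time $Cn(Mp+K^8M^dp^r)$. If covering is skipped and $\mathcal D$ is the full expansion, then $n\ge CK^8\log(p/\delta)$ suffices, and the time is $CnK^8p^d$.*

**Remark.** Condition 4 holds for Gaussian, exponential, log-normal and power-law tails. Condition 5 only specifies a tuning parameter, and Condition 2 always allows $t^d\le Ck^{1/4}$. For power-law reference tails, the sample size in (1) is therefore polynomial in $k$, $K$ and $\log p$.

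Condition 3 is the substantive assumption. It involves at most $d$ relevant features at a time, so $\kappa$ need not shrink with $k$ or $p$. Here are three examples.

- A fraction $\kappa$ of the inputs comes from $\nu^p$, and the rest come from any distribution.
- $X=V+\tau G$, where $V$ is any vector with bounded moments and $G$ is an independent standard Gaussian vector. Choose $b$ with $P(|V_j|>b)\le1/(2d)$ for all $j$. For $|v|\le b$ we have $N(v,\tau^2)\ge2^{-1/2}e^{-b^2/\tau^2}N(0,\tau^2/2)$. Conditioning on $\max_{j\in W}|V_j|\le b$ gives Condition 3 with $\nu=N(0,\tau^2/2)$ and $\kappa=\frac12(2^{-1/2}e^{-b^2/\tau^2})^d$.
- Condition 3 is preserved when the same map is applied to every coordinate and to $\nu$. Exponentiating the previous example gives features with multiplicative log-normal variation.

All proofs are in the supplementary material below.

## 4 Optimality Results

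We now show that the tail probability in (1) is intrinsic. A *statistical-query (SQ) algorithm* [13] adaptively submits functions $\phi(X,Y)\in[0,1]$, and an oracle returns each expectation up to an adversarial error of at most $1/n$. This oracle is at least as accurate as the VSTAT$(n)$ oracle that is used to model $n$ samples [6]. An algorithm *succeeds* on a family of instances if it outputs $S$ with probability at least $2/3$ for every instance and every valid oracle. Our method fits this model.

**Proposition 4.1.** *Under Conditions 1–5, SPORE-Cover has an SQ version that returns $S$ using $C(Mp+K^8M^dp^r)$ queries, with $n=Ck/Q_{r+1}(CKt^d)^2$ and $M\le\lceil4k\log n\rceil$. On the full expansion, $CK^8p^d$ queries with $n=CK^4$ suffice.*

**Weak Signals.** The first lower bound needs only one term and independent features.

**Theorem 4.2.** *Let $\nu$ be symmetric, $K\ge3$ and $1\le m<p$. Consider the instances in which $X\sim\nu^p$, $f$ is a product of $m$ distinct features, and Condition 1 holds.*

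*(a) If $2nQ_m(K/3)\le1$, every successful SQ algorithm makes at least $(p/m)^m/(96n^2)$ queries.*

*(b) Suppose that $6mn\,q\big((K/6)^{1/m}\big)\le1$ and that $\nu$ can be sampled. Any algorithm that succeeds from $n$ samples also learns $m$-sparse parities with noise rate $1/4$ from $n$ uniform examples, with probability at least $1/2$ and $O(np)$ extra time.*

Take $m=r+1$, and keep $k$ and $t$ fixed. Theorems 3.1 and 4.2(a) then locate the transition from exponent $r+1$ to exponent $r\ge1$ at $1/Q_{r+1}(\Theta(K))$, up to logarithmic factors. Table 1 gives examples. Part (b) gives evidence beyond the SQ model, since all known algorithms for noisy $m$-sparse parities take time $p^{\Omega(m)}$ [15].

| Symmetric reference law | Threshold as $K\to\infty$ |
|---|---|
| Power law of index $a>4d$ | $K^{a+o(1)}$ |
| Standard log-normal magnitude | $\exp\big((1+o(1))\log^2K/(2r+2)\big)$ |
| Gaussian | $\exp\big(\Theta(K^{2/(r+1)})\big)$ |
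| Bounded support | None: Theorem 4.2(a) applies to every $n$ |

Table 1: The price of exponent $r$.

**Many Terms.** Theorem 4.2 hides the signal in the noise. The next result shows that dependence can hide it when the noise is negligible.

**Theorem 4.3.** *For each $m\ge2$ there is $c>0$ such that the following holds for all large $s$, all $p>ms$ and all $\sigma\in[e^{-cs},1]$. There is a family of instances in which*

- *$f$ is a sum of $s$ products of $m$ distinct features, with disjoint supports;*
- *every feature is exactly $N(0,1)$, and Condition 3 holds with $\nu=N(0,1)$ and $\kappa=1/4$;*
- *$\epsilon$ is uniform on $[-\sigma,\sigma]$ and independent of $X$.*

*If $n\le\exp(cs^{2/m})$, every SQ algorithm that succeeds on this family makes at least $(p/(ms))^m/(96s^2n^2)$ queries.*

**The Optimal Exponent.** Fix $\kappa\le1/4$ and $b\ge2$. Let $\mathcal G(s)$ be the class of instances with the following properties. Condition 3 holds with $\nu=N(0,1)$, and $P(|X_j|>u)\le2e^{-u^2/b^2}$ for all $j$ and $u\ge0$. The polynomial has at most $s$ terms, with $1\le|c_\alpha|\le b$. The noise has conditional mean zero and $|\epsilon|\le1$.

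**Corollary 4.4.** *Let $s=\lfloor(\log p)^a\rfloor$, where $a>1$ and $2a$ is not an integer, and put $r^*=\min(d,\lfloor2a\rfloor)$. On $\mathcal G(s)$:*

*(a) $S$ can be found with probability $1-o(1)$ from $p^{o(1)}$ samples in time $p^{r^*+o(1)}$. It can also be found with $p^{r^*+o(1)}$ statistical queries of tolerance $p^{-o(1)}$.*

*(b) Every successful SQ algorithm with $N$ queries and tolerance $1/n$ satisfies $Nn^2\ge p^{r^*-o(1)}$.*

For example, with $(\log p)^{1.2}$ terms the exponent is $2$ for every fixed degree. With $(\log p)^a$ terms and $a>d/2$, no SQ algorithm of tolerance $p^{-o(1)}$ improves on the exponent of the full expansion.

## 5 Conclusion

We have shown that slow runs identify the features of a sparse polynomial under general dependence, provided the features satisfy an overlap condition with unbounded tails. The tail of a product of $r+1$ features sets the price of exponent $r$, and this price is unavoidable for SQ algorithms in the settings of Section 4. The constants in our upper bound are large, and we make no claim about practical performance. The lower bounds count queries, so they leave room for savings from fast matrix multiplication. The tradeoff under unbounded noise remains to be determined.

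# Supplementary Material

## A A Polynomial Inherits the Tails of Its Terms

The following lemma rules out cancellation, whatever the other coefficients are. Empty products equal $1$.

**Lemma A.1.** *Assume Condition 4. Let $g$ be a polynomial of degree at most $d$ in the variables $W$. Suppose that it has a term $ax^\alpha$ with support $W$ and $|a|\ge1$. For $Z\sim\nu^W$, $U\subseteq W$ and $v>0$,*

$$P\big(|g(Z)|>v,\ |Z_j|\le D\text{ for all }j\in W\setminus U\big)\ \ge\ \rho^d\,Q_{|U|}(\Gamma v).$$

*Proof.* First let $h$ be a univariate polynomial of degree at most $d$, with coefficient $a\neq0$ at $x^e$ for some $e\ge1$. Fix $u\ge1$. The $d+1$ annuli

$$\{z\in\mathbb C:\ \Lambda^{2l}u/2<|z|\le2\Lambda^{2l+1}u\},\qquad l=0,\dots,d,$$

are disjoint because $\Lambda\ge4$. Choose one that contains no root of $h$, and let $I=\{x\in\mathbb R:\Lambda^{2l}u<|x|\le\Lambda^{2l+1}u\}$.

For $x\in I$, every root $z$ has $|z|\le|x|/2$ or $|z|\ge2|x|$, so $|x-z|\ge(|x|+|z|)/3$. If $a_0$ is the leading coefficient, then

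$$|h(x)|\ge3^{-d}|a_0|\prod_z(|x|+|z|)\ge3^{-d}|a||x|^e>3^{-d}|a|u .$$

Condition 4 gives $\nu(I)\ge q(\Lambda^{2l}u)/2\ge q(Du)/2$. For $u=1$ we also have $I\subseteq[-D,D]$.

It follows that $P(|h(Z)|>3^{-d}|a|u)\ge\rho\,q(Du)$ for all $u\ge0$, where the case $u<1$ follows from the case $u=1$. Integrating over level sets, every nondecreasing $G:[0,\infty)\to[0,1]$ satisfies

$$E\,G(|h(Z)|)\ge\rho\,E\,G\big(3^{-d}|a||Z|/D\big),\qquad E\big[G(|h(Z)|)\mathbf 1\{|Z|\le D\}\big]\ge\rho\,G(3^{-d}|a|).\tag{2}$$

Both inequalities also hold when $a=0$.

We now prove by induction on $|W|$ that, for every such $G$,

$$E\Big[G(|g(Z)|)\prod_{j\in W\setminus U}\mathbf 1\{|Z_j|\le D\}\Big]\ \ge\ \rho^{|W|}\,E\,G\Big(3^{-d|W|}D^{-|U|}|a|\prod_{j\in U}|Z_j|\Big).$$

The case $W=\emptyset$ is an identity. Otherwise pick $j\in W$, and let $g_1$ be the coefficient of $x_j^{\alpha_j}$ in $g$, viewed as a polynomial in the other variables. By (2), integrating out $Z_j$ leaves at least $\rho\,G_1(|g_1|)$. Here $G_1(w)=E\,G(3^{-d}w|Z_j|/D)$ if $j\in U$, and $G_1(w)=G(3^{-d}w)$ otherwise. Apply the induction hypothesis to $g_1$ and $G_1$.

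The lemma follows on taking $G(w)=\mathbf 1\{w>v\}$ and using $|W|\le d$. ∎

## B Proof of Theorem 3.1

**Covering.** For a list $J=(j_1,\dots,j_M)\in[p]^M$, with repetitions allowed, let

$$\mathrm{hit}_J(x)=\#\{l:|x_{j_l}|>t\}.$$

If $|x_{ij}|\le t$ for all $j\in S$, then $|y_i|\le\|f\|_1t^d+\sigma\le T$. So every slow run has a relevant feature exceeding $t$ in absolute value. In each round, some feature therefore covers at least $1/k$ of the total weight, and the total is multiplied by at most $1-1/(2k)$. For the list $J$ chosen by the algorithm and every slow run $i$,

$$2^{-\mathrm{hit}_J(\mathbf x_i)}\le ne^{-M/(2k)}\le e^{-M/(4k)},\qquad\text{so}\qquad \mathrm{hit}_J(\mathbf x_i)>\frac M{4k}.\tag{3}$$

Call a list *bad* if some term of $f$ has at least $r+1$ features outside it. We claim that every fixed bad list satisfies

$$P\Big(|Y|>T,\ \mathrm{hit}_J(X)\le\frac M{4k}\Big)\ \ge\ \pi:=\tfrac12\kappa\rho^d\,Q_{r+1}(2\Gamma T).\tag{4}$$

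Among the terms with at least $r+1$ features outside $J$, choose $c_\alpha x^\alpha$ of maximal degree. Let $W$ be its support, and let $U\subseteq W$ consist of $r+1$ features outside $J$. For any fixed values of the coordinates outside $W$, the coefficient of $x^\alpha$ in the restriction of $f$ is exactly $c_\alpha$. Indeed, any other contributing term would be a proper multiple of $x^\alpha$, contradicting maximality.

Now draw $X$ from $\nu^W\otimes\mu_W$. By Conditions 3 and 5, $\mu_W(|X_j|>t)\le1/(8k)$ for $j\notin W$. By Markov's inequality, with probability at least $1/2$ the entries of $J$ outside $W$ contribute at most $M/(4k)$ hits.

Given the coordinates outside $W$, Lemma A.1 shows that, with probability at least $\rho^dQ_{r+1}(2\Gamma T)$, we have $|f(X)|>2T$ and $|X_j|\le D\le t$ on $W\setminus U$. On this event, the entries of $J$ in $W$ contribute no hits. Since $\mu\ge\kappa\,\nu^W\otimes\mu_W$ and $|\epsilon|\le T$, this proves (4).

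By a union bound, with probability at least $1-p^Me^{-n\pi}$, every bad list has a sample in the event (4). By (1), this probability is at least $1-\delta/2$. In that case (3) shows that the chosen list is not bad, so $\mathcal D$ contains every term of $f$.

**Clipping.** For a term with support $W$, let $R=\max_{j\in W}|X_j|$. Then $|X^\alpha-\bar X^\alpha|\le R^d\mathbf 1\{R>L\}$, and

$$E\,R^{2d}\mathbf 1\{R>L\}\le L^{-2d}E\,R^{4d}\le dBL^{-2d}.$$

Hence $\|f(X)-f(\bar X)\|_{L^2}\le K\sqrt{dB}\,L^{-d}\le\sqrt\gamma/10$.

Clipping is 1-Lipschitz and $|f(\bar X)+\epsilon|\le H$, so $|\bar Y-f(\bar X)-\epsilon|\le|f(X)-f(\bar X)|$. With $F=E[\bar Y\mid X]$, we obtain

$$\|F-f(\bar X)\|_{L^2}\le\sqrt\gamma/10.\tag{5}$$

**Omitting a relevant feature is costly.** Let $g$ have degree at most $d$ and omit some $j\in S$. Choose a term $c_\alpha x^\alpha$ of maximal degree among the terms of $f$ containing $j$, and let $W$ be its support. As before, the coefficient of $x^\alpha$ in $f-g$ remains $c_\alpha$ when the coordinates outside $W$ are fixed.

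Apply Lemma A.1 with $U=\emptyset$ and $v=1/(2\Gamma)$. Since $D\le L$, the coordinates in $W$ are not clipped on the event in the lemma. Condition 3 gives

$$E\big(f(\bar X)-g(\bar X)\big)^2\ge\frac{\kappa\rho^d}{4\Gamma^2}=\gamma.\tag{6}$$

Write $\mathcal L(g)=E(\bar Y-g(\bar X))^2=\mathcal L_0+\|F-g(\bar X)\|_{L^2}^2$. By (5) and (6),

$$\mathcal L(f)\le\mathcal L_0+0.01\gamma,\qquad \mathcal L(g)\ge\mathcal L_0+0.81\gamma\quad\text{if $g$ omits a relevant feature.}\tag{7}$$

**Concentration.** The variables $\bar Y^2/H^2$, $\bar Y\bar X^\alpha/(HL^d)$ and $\bar X^\alpha\bar X^\beta/L^{2d}$, over monomials of degree at most $d$, lie in $[-1,1]$. There are at most $3(p+1)^{2d}$ of them. If each empirical mean is within $\gamma/(40H^2)$ of its expectation, expanding the square gives

$$|\hat{\mathcal L}(g)-\mathcal L(g)|\le0.1\gamma\quad\text{whenever }\deg g\le d\text{ and }\|g\|_1\le K.\tag{8}$$

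Since $H\le CK^2$, Hoeffding's inequality gives (8) with probability at least $1-\delta/2$ when $n\ge CK^8\log(p/\delta)$. This requirement follows from (1). Indeed, Conditions 2 and 3 give $EZ_1^8\le1+B/\kappa$, so $Q_{r+1}(u)\le(1+B/\kappa)^du^{-8}$. The bound (8) covers all monomials, so it is valid for the data-dependent set $\mathcal D$.

**Fitting and pruning.** Step $l=0,1,\dots$ of Frank–Wolfe moves a fraction $\eta_l=2/(l+2)$ toward the vertex $\pm Kx^\alpha$ that minimizes the linearized loss. Feasible polynomials are bounded by $H$ on clipped data. If the linear minimization has error at most $e_0$, the optimality gaps satisfy

$$\mathrm{gap}_{l+1}\le(1-\eta_l)\,\mathrm{gap}_l+\eta_le_0+4H^2\eta_l^2 .$$

By induction,

$$\mathrm{gap}_l\le e_0+\frac{16H^2}{l+2}\qquad(l\ge1).\tag{9}$$

Here $e_0=0$, so Fit is accurate to $0.1\gamma$. By (7) and (8), the empirical loss of a fit is

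- at most $\mathcal L_0+0.21\gamma$ if its dictionary contains all terms of $f$;
- at least $\mathcal L_0+0.71\gamma$ if it omits a relevant feature;
- at least $\mathcal L_0-0.1\gamma$ in every case.

Thus $\hat g$ contains all of $S$. The difference tested in line 6 is at most $0.31\gamma$ for $j\notin S$ and at least $0.5\gamma$ for $j\in S$. Hence $\hat S=S$. This part of the proof applies unchanged to the full expansion.

**Running time.** Covering costs $O(nMp)$. There are $O(K^4)$ calls to Fit, each with $O(K^4)$ steps of cost $O(n|\mathcal D|)$. Finally, $|\mathcal D|\le p^r(M+d)^d$, while the full expansion has at most $(p+1)^d$ terms. ∎

## C Proof of Proposition 4.1

Take $M=\lceil4k\log(2/\pi)\rceil$ and tolerance $\tau\le\min\{\pi^2/(11k),\ \gamma/(200H^2)\}$. For the current list $J$, put $w=\mathbf 1\{|Y|>T\}\,2^{-\mathrm{hit}_J(X)}$. Query $E[w\mathbf 1\{|X_j|>t\}]$ for every $j$, and append the feature with the largest answer.

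Each round replaces $Ew$ by at most $(1-1/(2k))Ew+\tau$. After $M$ rounds,

$$Ew\le e^{-M/(2k)}+2k\tau\le\pi e^{-M/(4k)}.$$

Inequality (4) holds for any list length, and it shows that a bad list has $Ew\ge\pi2^{-M/(4k)}$. So the list is not bad.

Now run Fit on $\mathcal L$, with one query for each gradient coordinate. These coordinates are expectations of functions bounded by $4HL^d$, so (9) holds with $e_0\le16H^2\tau\le0.08\gamma$. Each loss is evaluated to within $4H^2\tau\le0.02\gamma$. By (7), $\hat g$ contains $S$. The tested difference is at most $0.23\gamma$ for $j\notin S$ and at least $0.58\gamma$ for $j\in S$.

The stated tolerance suffices because $H^2\le CK^4$ and $1/\pi\ge K^8/C$. The query count follows as in Section B. ∎

## D Proofs of the Lower Bounds

Write $X_j=\xi_jR_j$, with sign $\xi_j\in\{\pm1\}$ and magnitude $R_j\ge0$. Let $W_1,\dots,W_s$ be disjoint blocks of size $m$ whose union is $S$, and put $k=ms<p$. For a symmetric $\nu$, call a law of $(\xi,R,Y)$ *hiding* if

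- the $R_j$ are independent copies of $|Z_1|$, and $Y$ is independent of $R$;
- the law is unchanged by flipping one sign outside $S$, or two signs in the same block.

**Lemma D.1.** *Suppose that an instance is within total variation distance $1/(2n)$ of a hiding law. Any SQ algorithm that succeeds on all of its coordinate permutations makes at least $(p/k)^m/(96s^2n^2)$ queries.*

*Proof.* Permute the coordinates uniformly at random, and let $\tilde P$ be the permuted hiding law. Let $P_0$ have the same law of $(R,Y)$ and independent uniform signs. Then $P_0$ does not depend on the permutation.

Expand a fixed query as $\phi=\sum_{V\subseteq[p]}\phi_V(R,Y)\prod_{j\in V}\xi_j$. By Parseval's identity, $\sum_V\|\phi_V\|_{L^2}^2\le1$. Under $\tilde P$, the conditional mean of $\prod_{j\in V}\xi_j$ given $(R,Y)$ vanishes unless $V$ is a union of blocks $W_I=\bigcup_{b\in I}W_b$. Therefore

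$$|\tilde E\phi-E_0\phi|\le\sum_{I\ne\emptyset}\|\phi_{W_I}\|_{L^2}.$$

Put $\eta=(k/p)^{m/2}$. The set $W_I$ is uniform among $\binom p{m|I|}\ge\eta^{-2|I|}$ sets. So $\|\phi_{W_I}\|_{L^2}^2$ has mean at most $\eta^{2|I|}$ over the permutation. If $s\eta\le1$, Minkowski's inequality bounds the root mean square of the sum by $(1+\eta)^s-1\le2s\eta$. Hence

$$P\big(|\tilde E\phi-E_0\phi|>1/(2n)\big)\le16n^2s^2\eta^2 .$$

This bound is trivial if $s\eta>1$.

Let the oracle answer $E_0\phi$ whenever that answer is valid, and answer exactly otherwise. Fix the algorithm's random bits and consider its run on the answers $E_0\phi$. This run has at most $N$ fixed queries and a fixed output. The output equals $S$ with probability at most $1/\binom pk\le1/2$. The actual run differs from this one with probability at most $16Nn^2s^2\eta^2$. Success therefore requires $16Nn^2s^2\eta^2\ge1/6$. ∎

### D.1 Proof of Theorem 4.2

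(a) Let $h=K/3$. If $|f(X)|\le h$, let $Y\in\{\pm h\}$ have conditional mean $f(X)$. Otherwise let $Y=f(X)$. Then $|\epsilon|\le2h$ and $1+2h\le K$, so Condition 1 holds.

Modify this law by making $Y$ uniform on $\{\pm h\}$ when $|f(X)|>h$. The change in total variation is at most $Q_m(h)$. The event $|f(X)|>h$ depends only on $R$, and $f(X)$ is symmetric given $R$. Thus the modified $Y$ is uniform given $R$, and the modified law is hiding with the single block $S$. Apply Lemma D.1 with $s=1$.

(b) Let $u=(K/6)^{1/m}$. A parity example is $(\omega,\ e\prod_{j\in S}\omega_j)$, where $\omega$ is uniform on $\{\pm1\}^p$ and $e$ is an independent sign of mean $1/2$. Draw independent magnitudes $R_j$. Given these, draw independent signs $\zeta_j$ with means $\min(R_j/u,1)$. Output $X_j=R_j\omega_j\zeta_j$, and let $Y$ be $K/3$ times the label.

The vector $(\omega_j\zeta_j)_j$ is uniform and independent of $(R,\zeta,e)$. Hence $X\sim\nu^p$. On the event $\max_{j\in S}R_j\le u$,

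$$E[Y\mid X]=\frac K{6u^m}\prod_{j\in S}X_j=f(X).$$

Resetting $Y=f(X)$ off this event gives a valid instance. The two laws of $n$ samples differ by at most $nm\,q(u)\le1/6$ in total variation. The algorithm therefore finds $S$ with probability at least $1/2$. ∎

### D.2 Proof of Theorem 4.3

We draw the response first, independently of all magnitudes. We then choose the signs of some terms so that the polynomial almost equals it.

We use the following form of Lueker's theorem [14]. *There is $c_0>0$ such that, for all large $\ell$ and $\ell$ independent uniform variables on $[-1,1]$, with probability at least $1-e^{-c_0\ell}$ every point of $[-1/2,1/2]$ is within $e^{-c_0\ell}$ of a subset sum.*

**Lemma D.2.** *There is $c_1>0$ such that, for all large $\ell$ and independent uniform $u_1,\dots,u_\ell\in[0,1]$, with probability at least $1-e^{-c_1\ell}$ every point of $[-\ell/10,\ell/10]$ is within $e^{-c_1\ell}$ of a signed sum $\sum_i\pm u_i$.*

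*Proof.* Give the first $\ell'=\lfloor\ell/10\rfloor$ variables independent random signs, obtaining $u_i'$ uniform on $[-1,1]$. Put $w=-\sum_iu_i'$, so that $|w|\le\ell/10$. The signed sums of this group are the numbers $w+2\sum_{i\in I}u_i'$. By Lueker's theorem, they approximate every point of $[w-1,w+1]$ to within $2e^{-c_0\ell'}$, except with probability $e^{-c_0\ell'}$.

By Hoeffding's inequality, the remaining variables sum to at least $\ell/5$, except with probability $e^{-\Omega(\ell)}$. Flipping their signs one at a time moves the signed sum in steps of at most $2$. So for each $|z|\le\ell/10$, one of their signed sums is within $1$ of $z-w$. The remainder lies in $[w-1,w+1]$ and is approximated by the first group. ∎

**Construction.** Let $f(x)=\sum_{b=1}^s\prod_{j\in W_b}x_j$. Draw independent half-normal magnitudes $R_j$, and put $U_b=\prod_{j\in W_b}R_j$. The density $\psi$ of $U_b$ is a scale mixture of half-normal densities, so it is positive and nonincreasing on $(0,\infty)$. Set $\beta=\psi(1)/2$ and $\Delta=\beta s/60$.

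1. Independently *mark* each block with probability $\beta\,\mathbf 1\{U_b\le1\}/\psi(U_b)$, which is at most $1/2$. Overall, a block is marked with probability $\beta$. Given that it is marked, $U_b$ is uniform on $[0,1]$.
2. Give each unmarked block an independent uniform sign $\zeta_b$. Put $V_b=\zeta_bU_b\mathbf 1\{U_b\le\Delta\}$ for unmarked blocks, and $V_b=0$ for marked blocks.
3. Draw an independent $Y_0$, uniform on $[-2\Delta,2\Delta]$. Choose the signs of the marked blocks so that $\sum_{b\text{ marked}}\zeta_bU_b$ is as close as possible to $Y_0-\sum_bV_b$. Break ties lexicographically.
4. In each block, draw the signs $\xi_j$ uniformly subject to having product $\zeta_b$. Outside $S$, draw independent uniform signs.

This defines $\mu$. Since $m\ge2$, each $\xi_j$ is uniform given $R$, so each $X_j$ is $N(0,1)$. The instance has response $f(X)+\epsilon$. The law with response $Y_0+\epsilon$ is hiding by construction.

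**Condition 3.** Fix a block $b$. The law of $X_{W_b}$, restricted to the event that $b$ is unmarked, dominates $\frac12\nu^{W_b}$. On that event, the other coordinates are generated from $Y_0-V_b$ and from randomness independent of block $b$ and of $Y_0$.

Since $|V_b|\le\Delta$, the conditional law of $Y_0-V_b$ dominates half the uniform law on $[-\Delta,\Delta]$, whatever the value of $X_{W_b}$. Let $\mu_{W_b}$ be the law of the other coordinates when $Y_0-V_b$ is replaced by such a uniform variable. Then $\mu\ge\frac14\nu^{W_b}\otimes\mu_{W_b}$.

**Distance from the hiding law.** Put $\theta=2/m\le1$. The AM–GM inequality gives $U_b^\theta\le\frac1m\sum_{j\in W_b}R_j^2$, so $C_1=E[(1+U_b^2)e^{U_b^\theta/4}]$ is finite. In particular,

$$P\big(\max_bU_b>\Delta\big)\le sC_1e^{-\Delta^\theta/4}.$$

Take $s$ large enough that $\Delta\ge1$. Let $c_2=\min\{1/4,\ \beta/(120C_1)\}$ and $\lambda=c_2\Delta^{\theta-1}$. The $V_b$ are independent and symmetric, and $\lambda|V_b|\le|V_b|^\theta/4$. Therefore

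$$Ee^{\lambda V_b}\le1+\lambda^2E\big[V_b^2e^{\lambda|V_b|}\big]\le e^{C_1\lambda^2}.$$

As $C_1\lambda s\le\Delta/2$, Chernoff's bound gives

$$P\Big(\Big|\sum_bV_b\Big|>\Delta\Big)\le2e^{-\lambda\Delta/2}=2e^{-c_2\Delta^\theta/2}.$$

The number $\ell$ of marked blocks is at least $\beta s/2=30\Delta$, except with probability $e^{-\Omega(s)}$.

Outside these three exceptional events, no block is truncated in step 2, and the target in step 3 has magnitude at most $3\Delta\le\ell/10$. Apply Lemma D.2 conditionally on the set of marked blocks. Its conclusion holds for all targets simultaneously. Hence, for some $c_3=c_3(m)>0$ and all large $s$,

$$P\big(|f(X)-Y_0|>e^{-c_3s}\big)\le e^{-c_3s^\theta}.$$

Two uniform laws of width $2\sigma$ whose centers differ by $z$ are within $|z|/(2\sigma)$ in total variation. So the instance is within $e^{-c_3s^\theta}+e^{-c_3s}/(2\sigma)$ of the hiding law. With $c=c_3/3$, $\sigma\ge e^{-cs}$ and $n\le e^{cs^\theta}$, this is at most $1/(2n)$ for large $s$. Lemma D.1 completes the proof. ∎

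## E Proof of Corollary 4.4

(a) On $\mathcal G(s)$, Conditions 1–5 hold with $k=ds$, $K=bs+1$, a constant $B$ and $t=O(\sqrt{\log s})$. For the Gaussian law and $u\ge1$,

$$Q_m(u)\ge q(u^{1/m})^m\ge\exp(-Cu^{2/m}).$$

Consequently,

$$1/Q_{r+1}(CKt^d)\le\exp\big(C's^{2/(r+1)}(\log s)^{d/(r+1)}\big).$$

If $r^*<d$, take $r=r^*$. Then $r+1>2a$, so the right side is $p^{o(1)}$. Theorem 3.1 with $\delta=1/p$ and Proposition 4.1 apply with $n=p^{o(1)}$, and $K$ and $M$ are polylogarithmic in $p$. If $r^*=d$, use the full-expansion versions of the same results.

(b) Take $m=r^*$, so that $2\le m\le d$ and $m<2a$. The instances of Theorem 4.3 belong to $\mathcal G(s)$. If $n\le\exp(cs^{2/m})$, that theorem gives $Nn^2\ge p^{m-o(1)}$. Otherwise $n$ is superpolynomial in $p$, because $2a/m>1$. The same inequality then holds since $N\ge1$. ∎
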